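# Statistical Inference for Continuous Action Bandits Without Jitter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel estimators for continuous action bandits give no importance weight to rounds played exactly at the greedy dose, and jittering that dose has been recommended as a remedy. We determine what jitter buys when the goal is to evaluate the rules that the algorithm plays. Rewards are twice differentiable in the dose and arbitrary in the context, and no exploration or stability is assumed. Without jitter, the minimax mean squared error, averaged over the $T$ rules, is of order $T^{-1/2}$. Jitter of a fixed small width improves it to $T^{-2/3}$. If the logged rounds are hidden from the learner, it is $T^{-4/5}$ with or without jitter. Jitter is therefore neither necessary nor sufficient for the i.i.d. rate. All four rates are exact up to constants and come with finite-sample confidence intervals.

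## 1 Introduction

This paper asks how well a continuous action contextual bandit can evaluate its own dose rules. Kim et al. (2026) develop kernel-smoothed doubly robust inference for such bandits. A round played exactly at the greedy dose receives no weight in their correction term, so they advise drawing the dose from a band around it. This leaves open whether the information is missing from the log or only from the estimator. The log does look uninformative: the rule may change every round, no context need recur, and no two rules need ever prescribe the same dose.

With discrete actions, inference from adaptive logs usually rests on propensities that do not decay too quickly (Zhan et al., 2021; Bibaut et al., 2021). Jia et al. (2024) evaluate the final learned policy under randomization and stability conditions. The closest precursors of our work are Langford et al. (2008) and Strehl et al. (2010), who treat variation among deterministic policies as a substitute for randomization. They require finitely many actions and policies fixed independently of the evaluation data. Tanaka et al. (2026) handle deterministic ranking policies through the randomness of clicks.

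With continuous actions and i.i.d. data, kernel methods attain mean squared error $T^{-4/5}$ under a positive dose density (Kallus and Zhou, 2018; Kallus and Uehara, 2020). Mou et al. (2023) relax overlap by placing the outcome function in a reproducing kernel Hilbert space. Kim et al. (2026) allow adaptive data, given an exploration floor and a stabilizing design. Under point-dose exploitation their rate is $E^{-4/5}$, where $E$ is the exploration mass, so it gives nothing without exploration. Ma et al. (2026) find sharp tradeoffs between regret and inference for fixed targets, attained by exploring.

We know of no minimax theory for deterministic, adaptively chosen dose rules. Our approach replays the logged rules at each observed context and uses the resulting path of doses in place of a propensity score. The contributions are:

1. Estimators and finite-sample intervals that are valid for every adaptive algorithm, including those that never randomize.
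2. Matching upper and lower bounds, with and without jitter, and with and without feedback from the log to the learner. The main lower bound shows that feedback slows the rate from $T^{-4/5}$ to $T^{-1/2}$, using only rewards that are quadratic in the dose.
3. A design that attains the i.i.d. rate or better without perturbing any dose.

## 2 Methods

**Setup and Notation.** Doses lie in $[-1,1]$, and $b\in[0,1/4]$ is the jitter half-width. Before round $t$ the algorithm chooses a measurable rule $g_t:\mathcal S\to[-1+b,1-b]$. It then sees a context $S_t$, plays
$$A_t\sim\mathrm{Unif}[g_t(S_t)-b,\;g_t(S_t)+b],$$
and receives a reward $R_t$. When $b=0$, $A_t=g_t(S_t)$.

The history $\mathcal F_{t-1}$ includes outside data and the algorithm's internal randomness. The analyst knows $b$, the context law $P_S$ and the log $(g_t,S_t,A_t,R_t)_{t\le T}$, but not the algorithm's code. The symbol $\mathbb E_S$ integrates over a fresh context with the realized rules held fixed. Constants in $\lesssim$ are absolute unless stated otherwise, and $T\ge2$.

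**Objective.** The value of a rule is $V(g)=\mathbb E_S[\mu(S,g(S))]$, where $\mu$ is the mean reward. We estimate the learning curve $V(g_1),\dots,V(g_T)$, with risk
$$\mathrm{MSE}=\frac1T\sum_{\tau\le T}\mathbb E\big[(\hat V_\tau-V(g_\tau))^2\big].$$
Some averaging is unavoidable, since a rule played once and far from all the others cannot be evaluated consistently.

### 2.1 Theoretical Results

We construct the weights, bound their bias and variance, and then give mean squared error, inference and lower bound results. The assumptions are as follows.

- **(REG1) Sampling.** Given $\mathcal F_{t-1}$, $S_t\sim P_S$. Also $|R_t|\le1$ and $\mathbb E[R_t\mid\mathcal F_{t-1},S_t,A_t]=\mu(S_t,A_t)$.
- **(REG2) Smoothness.** Each $\mu(s,\cdot)$ is $C^2$, with $|\mu|,|\partial_a\mu|,|\partial_a^2\mu|\le1$.
- **(ALG1) Predictability.** The rule $g_t$ is $\mathcal F_{t-1}$-measurable.
- **(ALG2) Blinding.** All of $g_1,\dots,g_T$ are $\mathcal F_0$-measurable.

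The first three hold throughout. We impose (ALG2) only where stated. It holds when the learner trains on other rounds and never sees the logged ones, because the training rounds can then be placed in $\mathcal F_0$.

Our estimators have the form
$$\hat V_\tau=\sum_{t\le T}\omega_{\tau t}(S_t,A_t)R_t,$$
where the function $\omega_{\tau t}$ is $\mathcal F_{t-1}$-measurable. Let $v_\tau=\sum_t\mathbb E[\omega_{\tau t}(S_t,A_t)^2\mid\mathcal F_{t-1}]$.

To define the weights, fix a context $s$ and write $x_t=g_t(s)$. Each construction also supplies a bias bound $\beta_\tau(s)$ and an $\mathcal F_0$-measurable variance bound $\bar v_\tau$. Unspecified weights are zero, and $K_h(u)=\mathbb I[|u|\le h]/(2h)$.

**(W1) Blinded, no jitter.** Cut the dose range into bins of width $h\le1$. Let $I$ be the set of rounds whose $x_t$ lies in the bin of $x_\tau$, and let $a_0$ be that bin's left endpoint. For $t\in I$ put
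$$\psi_t=\tfrac1{\sqrt2}\big(1,\tfrac{x_t-a_0}h\big)^\top,\qquad G=\mathrm{Id}+\sum_{r\in I}\psi_r\psi_r^\top,\qquad \omega_{\tau t}=\psi_\tau^\top G^{-1}\psi_t .$$
With $\ell_\tau=\psi_\tau^\top G^{-1}\psi_\tau$, set $\beta_\tau=2\sqrt{\ell_\tau}+h^2(1+\sqrt{|I|\ell_\tau})$ and $\bar v_\tau=v_\tau$. The *real-time* version restricts $I$ to $t\le\tau$.

**(W2) Blinded, with jitter.** Define $I$ as above, using bins of width $b/2$. For $h\le b/2$ and $t\in I$ put $\omega_{\tau t}=2bK_h(a-x_\tau)/|I|$. Set $\beta_\tau=h^2$ and $\bar v_\tau=v_\tau$.

**(W3) Unblinded, no jitter.** Let $H(a,a')=(2+\min(a,a'))/3$ and $0<\eta\le1$. For $t>\tau$ put
$$\omega_{\tau t}=\eta\Big[H(x_\tau,x_t)-\sum_{\tau<r<t}\omega_{\tau r}H(x_r,x_t)\Big].$$
Write $e_\tau(f)=f(x_\tau)-\sum_t\omega_{\tau t}f(x_t)$ and $f_z(a)=(a-z)_+$. Set
$$\beta_\tau=|e_\tau(1)|+|e_\tau(f_{-1})|+\int_{-1}^1|e_\tau(f_z)|\,dz,\qquad \bar v_\tau=\eta .$$
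This is a kernel form of the decorrelation recursion of Deshpande et al. (2018), run separately for every context and every starting time.

**(W4) Unblinded, with jitter.** Use bins of width $b/2$ and an integer $m\ge1$. Define functions $F_r$ by
$$F_0=0,\qquad F_{3^lm}=K_{b2^{-l-1}}\quad(l\ge0),$$
interpolating linearly in $r$. If $t$ is the $r$th round after $\tau$ with $x_t$ in the bin of $x_\tau$, put $\omega_{\tau t}=2b(F_r-F_{r-1})(a-x_\tau)$.

Let $N_\tau$ count these later rounds. Set $\beta_\tau=2$ if $N_\tau<m$, and $\beta_\tau=4^{-l}$ if $3^lm\le N_\tau<3^{l+1}m$. Set $\bar v_\tau=18/m$.

In all cases let $B_\tau=\mathbb E_S[\beta_\tau(S)]$, which the analyst can compute. Let $J$ be the number of distinct rules, and let
$$\sigma=\mathbb E_S\big[\max_tg_t(S)-\min_tg_t(S)\big]\le2$$
be their average spread.

**Lemma 1 (Weight Regularity).** *For every sequence of rules:*

*(a) (W1) satisfies $\sum_\tau(v_\tau+B_\tau^2)\lesssim\min(1+\sigma/h,\,J)+Th^4$. The real-time version loses a factor of at most $\log(1+T)$.*

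*(b) (W2) satisfies $\sum_\tau(v_\tau+B_\tau^2)\le4/h+Th^4$.*

*(c) (W3) satisfies $v_\tau\le\eta$ and $\sum_\tau B_\tau^2\le96/\eta$.*

*(d) (W4) satisfies $|\omega_{\tau t}|\le3/m$, $v_\tau\le18/m$ and $\sum_\tau B_\tau\le40m/b$.*

The proof is in Appendix A.1. The lemma takes the place of an overlap assumption: any bounded dose path must revisit the vicinity of most of its own points.

**Lemma 2 (Bias and Variance).** *In the setting of each construction,*
$$\hat V_\tau-V(g_\tau)=M_\tau+\Delta_\tau,$$
*where $M_\tau$ is a sum of martingale differences with predictable variance at most $\bar v_\tau$, and $|\Delta_\tau|\le B_\tau$.*

The proof is in Appendix A.2. Now define
$$\Phi_T=\frac1T+\min\Big\{\Big(\frac\sigma T\Big)^{4/5},\ \frac JT\Big\}\lesssim T^{-4/5}.$$

**Theorem 1 (Mean Squared Error).**

*(a) Assume (ALG2). If $b=0$, then (W1) with $h=\min(1,\Phi_T^{1/4})$ has $\mathrm{MSE}\lesssim\Phi_T$ conditionally on $\mathcal F_0$. Its real-time version has conditional $\mathrm{MSE}\lesssim\Phi_T\log T$. If $b\ge2T^{-1/5}$, then (W2) with $h=T^{-1/5}$ has $\mathrm{MSE}\lesssim T^{-4/5}$.*

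*(b) If $b=0$, then for every algorithm, (W3) with $\eta=T^{-1/2}$ has $\mathrm{MSE}\lesssim T^{-1/2}$.*

*(c) Suppose $bT\ge1$. For each $\tau$, use (W4) with the largest power of two $m\le(bT)^{2/3}$ for which $B_\tau\le2m^{-1/2}$. Then for every algorithm, $\mathrm{MSE}\lesssim(bT)^{-2/3}$.*

The proof is in Appendix A.3.

**Inference.** Because $B_\tau$ is observable, we can add it to the interval, as in Armstrong and Kolesár (2018). Let $Q_\tau=\sum_t\omega_{\tau t}(S_t,A_t)^2R_t^2$ and
$$\mathrm{rad}_\tau=B_\tau+\frac{3\bar v_\tau+Q_\tau}{2}\sqrt{\frac{\log(2/\delta)}{\bar v_\tau}} .$$

**Theorem 2 (Finite-Sample Inference).** *For each construction with $\mathcal F_0$-measurable tuning, every $\tau$ and every $\delta\in(0,1)$,*
$$\mathbb P\big(|\hat V_\tau-V(g_\tau)|\le\mathrm{rad}_\tau\big)\ge1-\delta .$$
*Use the tuning of Theorem 1, but fix $m=\lceil(bT)^{2/3}\rceil$ in (W4). Then $T^{-1}\sum_\tau\mathbb E[\mathrm{rad}_\tau\mid\mathcal F_0]$ is at most a constant times $\sqrt{\log(2/\delta)}$ times*
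$$\Phi_T^{1/2},\qquad T^{-2/5},\qquad T^{-1/4},\qquad (bT)^{-1/3}$$
*for (W1), (W2), (W3) and (W4) respectively.*

The proof is in Appendix A.4. Coverage holds for each rule separately, and only the width is averaged.

**Theorem 3 (Lower Bound).** *Let $P_S$ be uniform on $[0,1]$.*

*(a) For $\sigma\in[0,1]$ and $J\ge1$, there is a fixed sequence of at most $J$ distinct rules, with spread at most $\sigma$, for which every estimator has $\sup_\mu\mathrm{MSE}\gtrsim\Phi_T$. This holds however the doses actually played are chosen, including by any jitter or adaptive exploration.*

*(b) If $b=0$, then for every estimator there are an environment and an algorithm with $\mathrm{MSE}\gtrsim T^{-1/2}$. Every $\mu(s,\cdot)$ may be taken to be quadratic.*

*(c) If $0\le b\le1/4$, then for every estimator there are an environment and an algorithm with $\mathrm{MSE}\gtrsim T^{-2/3}$.*

The proof is in Appendix A.5. In (b), the algorithm ends each block of rounds by drawing a decoy for that block's value from its posterior. It then moves every dose to a point where the true and decoy response curves cross, so later rewards cannot separate them. Designs that react to past noise also underlie the examples of Lai and Wei (1982) and the lower bounds of Khamaru et al. (2025) and Lattimore (2023). Their losses concern regression coefficients or out-of-sample predictions. Here the loss occurs at the very rules that were played.

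### 2.2 Interpretation and Guidelines for Experimental Design

Theorems 1 and 3 give the following minimax rates. Constants in the last column may depend on $b$.

| | No jitter | Fixed jitter $b\in(0,1/4]$ |
|---|---|---|
| Learner sees the log | $T^{-1/2}$ | $T^{-2/3}$ |
| Learner is blinded | $T^{-4/5}$ | $T^{-4/5}$ |

**What jitter buys.** Jitter is not needed for consistency, and it removes only part of the cost of feedback. This agrees with the on-target rate of Kim et al. (2026), which assumes that the algorithm keeps placing density near the target. An arbitrary algorithm may leave.

Under blinding, jitter can hurt. With fixed $b$, their Theorem 3(a) rules out rates faster than $T^{-4/5}$ in their Gaussian model, even for a rule that never changes. With $b=0$, our rate is $1/T$ as soon as $\sigma\lesssim T^{-1/4}$.

**The cost of blinding.** Any algorithm can be blinded by playing each rule twice and hiding the second round from it. The expected regret after $2T$ rounds is then exactly twice the original regret after $T$ rounds.

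**The final rule.** Stop a blinded experiment at an independent uniform time in $(T/2,T]$. The real-time weights then evaluate its final rule with mean squared error $O(\Phi_T\log T)$.

**Scope.** The algorithms in Theorem 3(b, c) are adversarial and have information about the environment built in. Theorem 1(a) permits the same information, so the gap between the rows is due to feedback. A particular known algorithm may allow better rates. For jitter that shrinks with $T$, our unblinded upper and lower bounds do not match.

**Recommendations**

- *Log the rules.* The weights evaluate one round's rule at another round's context.
- *Blind when possible.* Withhold a constant fraction of greedy rounds from training and use (W1).
- *For an existing adaptive log,* use (W3) if doses were exact and (W4) if they were jittered.
- *Explore for other targets.* These guarantees do not cover rules far from those played.

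## 3 Example

We illustrate the rates analytically; no simulations were run. Consider point-dose $\epsilon$-greedy with exploration probability $t^{-\alpha}$, $0<\alpha<1$, so that $E\asymp T^{1-\alpha}$. Take as the log the greedy rounds in the second half of the run. Constants here may depend on $\alpha$ and the learner.

For any learner, (W3) improves on $E^{-4/5}$ once $\alpha>3/8$.

If the learner trains only on exploration rounds, the greedy rounds are already blinded and $\mathbb E J\lesssim E$. Suppose also that $\mathbb E\sigma\lesssim E^{-1/2}$. By Doob's inequality, this holds when $g_t(s)$ is a uniformly Lipschitz function of a running mean of i.i.d. square-integrable statistics from those rounds. Theorem 1(a) and Jensen's inequality give
$$\mathrm{MSE}\lesssim T^{-1}+\min\{T^{-2(3-\alpha)/5},\,T^{-\alpha}\}\lesssim T^{-6/7}$$
for every $\alpha$. The table lists the exponent $x$ in each guarantee $T^{-x}$.

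| $\alpha$ | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|
| Kernel estimator, $E^{-4/5}$ | 0.6 | 0.4 | 0.2 | 0.08 |
| (W3), any learner | 0.5 | 0.5 | 0.5 | 0.5 |
| (W1), learner as above | 1 | 1 | 0.9 | 0.9 |

## 4 Conclusion

A continuous action bandit can evaluate most of its own rules without randomizing a single dose. What limits its accuracy is feedback from the log to the learner, which slows the minimax rate from $T^{-4/5}$ to $T^{-1/2}$. Fixed jitter recovers $T^{-2/3}$, and blinding recovers the full rate.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

We bound each quantity at a fixed context and then integrate, using $B_\tau^2\le\mathbb E_S\beta_\tau^2$.

**(a)** Since $\sum_{t\in I}\psi_t\psi_t^\top=G-\mathrm{Id}$,
$$\psi_\tau-\sum_t\omega_{\tau t}\psi_t=G^{-1}\psi_\tau,\qquad \sum_t\omega_{\tau t}^2+\|G^{-1}\psi_\tau\|^2=\ell_\tau .\tag{1}$$
Within one bin, $\sum_\tau\ell_\tau=\operatorname{tr}(\mathrm{Id}-G^{-1})\le\operatorname{rank}(G-\mathrm{Id})$. This rank is at most $2$, and at most the number of distinct doses in the bin. The path meets at most $2+(\max_tx_t-\min_tx_t)/h$ bins. Hence
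$$\mathbb E_S\sum_\tau\ell_\tau\le\min(4+2\sigma/h,\,J),\qquad \sum_\tau|I|\ell_\tau\le2T .$$
The claim follows from $\beta_\tau^2\lesssim\ell_\tau+h^4(1+|I|\ell_\tau)$.

In real time, (1) still holds. With $G^-=G-\psi_\tau\psi_\tau^\top$,
$$\ell_\tau=1-\frac{\det G^-}{\det G}\le\log\frac{\det G}{\det G^-}.$$
The sum over a bin telescopes to at most the same rank times $\log(1+T)$.

**(b)** For $t\in I$, the jitter window contains $[x_\tau-b/2,x_\tau+b/2]$. The weight therefore has second moment $b/(h|I|^2)$. Summing over $t$ and $\tau$ gives $b/h$ per occupied bin, and there are at most $4/b$ bins.

**(c)** Let $\phi(a)=(1,\mathbb I_{[-1,a]})/\sqrt3\in\mathbb R\oplus L^2[-1,1]$. Then $H(a,a')=\langle\phi(a),\phi(a')\rangle$ and $\|\phi(a)\|\le1$. Write $\phi_t=\phi(x_t)$, and let $P_tu=u-\eta\langle u,\phi_t\rangle\phi_t$. This operator is self-adjoint and satisfies
$$\|P_tu\|^2\le\|u\|^2-\eta\langle u,\phi_t\rangle^2,\tag{2}$$
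the usual inequality for online gradient descent (Cesa-Bianchi et al., 1996). We apply it in both directions of time.

*Forward.* Put $u_t=\phi_\tau-\sum_{\tau<r\le t}\omega_{\tau r}\phi_r$. Then $\omega_{\tau t}=\eta\langle u_{t-1},\phi_t\rangle$ and $u_t=P_tu_{t-1}$. Summing (2) gives $\sum_t\omega_{\tau t}^2\le\eta$.

*Backward.* A Lipschitz $f$ equals $\langle c,\phi(\cdot)\rangle$ with $c=\sqrt3(f(-1),f')$. Put $c_T=c$ and $c_{t-1}=P_tc_t$. Then
$$e_\tau(f)=\langle c,P_T\cdots P_{\tau+1}\phi_\tau\rangle=\langle c_\tau,\phi_\tau\rangle .$$
Summing (2) gives $\sum_\tau e_\tau(f)^2\le\|c\|^2/\eta$. For $f=1$ and each $f_z$, this is at most $6/\eta$. Since $\beta_\tau$ integrates $|e_\tau(f)|$ against a measure of mass $4$ on these functions, Cauchy–Schwarz gives $\sum_\tau\beta_\tau^2\le96/\eta$.

**(d)** Let stage $0$ consist of returns $1,\dots,m$. For $l\ge1$, let stage $l$ consist of the returns in $(3^{l-1}m,3^lm]$. In stage $l$ the weights are bounded by $3(2/3)^l/m$. Their absolute first moments sum to at most $2$, since the stage interpolates between two functions of $L^1$ norm at most one. Thus
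$$v_\tau\le\sum_{l\ge0}\frac{6(2/3)^l}m=\frac{18}m .$$
Within a bin, $N_\tau$ takes each value at most once. The bin therefore contributes at most $2m+\sum_l2\cdot3^lm\,4^{-l}=10m$ to $\sum_\tau\beta_\tau$. There are at most $4/b$ bins. ∎

### A.2 Proof of Lemma 2

Let $X_t=\omega_{\tau t}(S_t,A_t)R_t$ and $M_\tau=\sum_t(X_t-\mathbb E[X_t\mid\mathcal F_{t-1}])$. Its predictable variance is at most $v_\tau\le\bar v_\tau$.

The weight functions are predictable. For (W1) and (W2) this follows from (ALG2), and (W3) and (W4) use only $g_1,\dots,g_t$. By (REG1), with $\pi_t$ the dose distribution in round $t$,
$$\Delta_\tau=\mathbb E_S\Big[\sum_t\int\omega_{\tau t}(S,a)\mu(S,a)\,\pi_t(da\mid S)-\mu(S,g_\tau(S))\Big].$$
Fix $s$ and let $f=\mu(s,\cdot)$. We show that the bracket is at most $\beta_\tau(s)$ in absolute value.

- **(W1).** On the bin, $f(x_t)=\langle c,\psi_t\rangle+r_t$ with $\|c\|\le2$ and $|r_t|\le h^2/2$. Apply (1) and $\sum_t|\omega_{\tau t}|\le\sqrt{|I|\ell_\tau}$.
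- **(W2).** The sum equals $\int K_h(a-x_\tau)f(a)\,da$, and $K_h$ is symmetric.
- **(W3).** Apply $e_\tau$ to Taylor's formula $f=f(-1)+f'(-1)f_{-1}+\int_{-1}^1 f''(z)f_z\,dz$.
- **(W4).** The sum telescopes to $\int F_{N_\tau}(a-x_\tau)f(a)\,da$. Each $F_r$ is nonnegative with mass at most one. For $r\ge3^lm$ it is a symmetric density supported in $[-2^{-l},2^{-l}]$. ∎

### A.3 Proof of Theorem 1

**(a), (b)** By Lemma 2, the error at $\tau$ has conditional second moment at most $2\bar v_\tau+2\mathbb E[B_\tau^2\mid\mathcal F_0]$. Now apply Lemma 1. For (W1), either $J/T\le\Phi_T$, or $h\ge(\sigma/T)^{1/5}$ and $\sigma/(hT)\le\Phi_T$. In both cases $h^4\le\Phi_T$.

**(c)** Let $m_*$ be the largest candidate and $\hat m$ the selected one. The choice $m=1$ always qualifies because $B_\tau\le2$. Include an independent uniform $\tau$ in all probabilities.

If $\hat m=m<m_*$, then $2m$ was rejected. Markov's inequality and Lemma 1(d) give
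$$\mathbb P(\hat m=m)\lesssim\frac{m^{3/2}}{bT}\le\Big(\frac m{m_*}\Big)^{3/2}.$$
The final bound holds trivially for $m=m_*$.

Freedman's (1975) inequality states that a martingale with increments bounded by $c$ and predictable variance at most $v$ has $\mathbb P(|M|\ge x)\le2\exp\{-x^2/(2v+2cx/3)\}$. Taking $c=6/m$ and $v=18/m$ gives $\mathbb E[M_\tau(m)^8]\lesssim m^{-4}$. Hölder's inequality and the selection rule now yield
$$\mathrm{MSE}\lesssim\sum_m\frac{\mathbb P(\hat m=m)^{3/4}}m\lesssim\sum_m\frac1m\Big(\frac m{m_*}\Big)^{9/8}\lesssim\frac1{m_*},$$
where the sums run over powers of two up to $m_*$. ∎

### A.4 Proof of Theorem 2

We use a standard self-normalization argument (compare Bercu and Touati, 2008). For all real $x$, $e^{x-x^2/2}\le1+x+x^2/2$. Indeed, the logarithm of the right side minus that of the left vanishes at zero and has a derivative with the sign of $x$. Hence, for $\mathcal F_0$-measurable $\lambda$,
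$$\mathbb E\exp\{\lambda M_\tau-\lambda^2(Q_\tau+\bar v_\tau)/2\}\le1 .$$
Markov's inequality with $\lambda=\pm\sqrt{\log(2/\delta)/\bar v_\tau}$, together with Lemma 2, gives coverage. Since $\mathbb E[Q_\tau\mid\mathcal F_0]\le\bar v_\tau$,
$$\mathbb E[\mathrm{rad}_\tau\mid\mathcal F_0]\le\mathbb E[B_\tau\mid\mathcal F_0]+2\sqrt{\bar v_\tau\log(2/\delta)} .$$
The widths follow from Lemma 1 and Cauchy–Schwarz. ∎

### A.5 Proof of Theorem 3

All rewards take values $\pm1$. The $\chi^2$ divergence between such laws with means $u'$ and $u$ is $(u'-u)^2/(1-u^2)$.

Consider at most $k$ independent rewards with means in $[-\frac12,\frac12]$, and an alternative that moves each mean by at most $\gamma$. If $k\gamma^2\le1/16$, the likelihood ratio $\Lambda$ satisfies
$$\mathbb E|\Lambda-1|\le\big(e^{4k\gamma^2/3}-1\big)^{1/2}\le2\gamma\sqrt k .\tag{3}$$

#### Bound (a)

This is Assouad's argument. If $\sigma^4T<1$, then $\Phi_T\asymp1/T$, and comparing the constant means $\pm1/(8\sqrt T)$ by (3) suffices.

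Otherwise let $k=\min(J,\lfloor(\sigma^4T)^{1/5}\rfloor)$, so that $k/T\asymp\Phi_T$. Take constant rules $a_l=-\frac12+l\sigma/k$ for $1\le l\le k$, each assigned to at least $\lfloor T/k\rfloor$ rounds. Let $\chi$ be smooth and supported in $[-\frac12,\frac12]$, with $0\le\chi\le\chi(0)=1$. For signs $\epsilon_l$, put
$$\mu_\epsilon(s,a)=\gamma\sum_l\epsilon_l\,\chi\big(k(a-a_l)/\sigma\big),\qquad\gamma=c\sqrt{k/T}.$$
Since $\gamma k^2/\sigma^2\le c$, (REG2) holds for small $c$.

Flipping $\epsilon_l$ gives Kullback–Leibler divergence at most $6\gamma^2$ times the expected number of doses in bump $l$. Averaged over $l$ and $\epsilon$, this is at most $6c^2$, whatever the dosing scheme. By Pinsker's and Jensen's inequalities, the average total variation is at most $1/2$ for small $c$. For a round with rule $a_l$, the mean of the two risks is at least $\gamma^2(1-\mathrm{TV})$. Hence $\sup_\epsilon\mathrm{MSE}\gtrsim\gamma^2\asymp\Phi_T$.

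#### Hidden labels

Bounds (b) and (c) share one device. It combines random cell labels, as in Robins and Ritov (1997), with the splitting of posteriors of Aumann and Maschler (1995).

Cut $[0,1]$ into $N$ equal cells with independent uniform signs $\zeta_i$, called *labels*. On cell $i$ let
$$\mu(i,a)=q(a)+\zeta_ip(a),\qquad|p|\le1 .$$
The *label-free history* consists of all variables drawn so far other than the labels, whether or not they appear in the log. It includes $q$, which is independent of the labels.

Rounds are grouped into blocks. Each cell carries a number $Z_i$, initially zero. Fix a law $\pi$ on $\{\pm1\}$. Before a block, the label-free history specifies numbers $z_i(\pm1)\in(-1,1)$ with $\sum_x\pi(x)z_i(x)=Z_i$. Each cell then independently draws a *mark* $x$, with probability
$$\pi(x)\,\frac{1+\zeta_iz_i(x)}{1+\zeta_iZ_i}\quad\text{if no context has yet fallen in it},\qquad\pi(x)\quad\text{otherwise}.$$
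It updates $Z_i$ to $z_i(x)$. Write $Z_{ij}$ for the value during block $j$. The block's rule gives cell $i$ a dose $a_{ij}$. These doses and all other draws of the algorithm use only the label-free history.

**Lemma 3.** *Given the label-free history, new marks are i.i.d. with law $\pi$, and a reward in a previously unvisited cell $i$ has mean $q(A_t)+Z_ip(A_t)$. For $t$ in block $j$,*
$$\mathbb E\big[(V(g_t)-W_j)^2\big]\lesssim\frac1N+\frac{T^2}{N^2},\qquad W_j=\frac1N\sum_i\big[q(a_{ij})+Z_{ij}\,p(a_{ij})\big].$$

*Proof.* We show by induction that the labels of unvisited cells are conditionally independent, of each other and of the remaining labels, with probabilities $(1+\zeta_iZ_i)/2$. Multiplying this probability by that of the mark gives $\pi(x)(1+\zeta_iz_i(x))/2$. This preserves the claim and gives the law of the marks. A reward involves only its own cell's label, and no other draw involves a label.

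The reward mean follows because $\mu$ is affine in $\zeta_i$. Finally,
$$V(g_t)-W_j=N^{-1}\sum_i(\zeta_i-Z_{ij})p(a_{ij}).$$
At the start of the block, all but at most $T$ terms are conditionally independent and centered. ∎

Each realization of the initial random variables defines an admissible environment and randomized algorithm, so it suffices to bound the average risk. Let $\mathcal E$ be the event that the $T$ contexts fall in distinct cells, and take $N$ large enough that $\mathbb P(\mathcal E)\ge0.95$. By Lemma 3, we need only bound $\mathbb E[(\hat V_\tau-W_j)^2;\mathcal E]$ from below, for $\tau$ in block $j$ and uniformly in large $N$. Positions within cells, jitter variables and the estimator's randomization are independent of the variables we compare, and are held fixed.

#### Bound (b)

**1. Construction.** Use $n\le k$ blocks of length at most $k=\lceil\sqrt T\rceil$, and let $\gamma=1/(20\sqrt k)$. Draw a sign $\theta$ and numbers $y_1,\dots,y_n\in\{\pm\gamma\}$ independently and uniformly. Put
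$$\mu(i,a)=\tfrac14\big[\theta(a^2-\tfrac14)+\zeta_ia\big],$$
which satisfies (REG2). Let $\pi$ be uniform, and call the marks $\xi_{ij}$.

After block $j$ the algorithm will draw a decoy $y_j'\in\{\pm\gamma\}$. Starting from $Z_{i0}=Z'_{i0}=0$, define
$$\alpha_{ij}=\mathbb I\big[\max(|Z_{i,j-1}|,|Z'_{i,j-1}|)\le\tfrac14\big],$$
$$Z_{ij}=Z_{i,j-1}+\alpha_{ij}y_j\xi_{ij},\qquad Z'_{ij}=Z'_{i,j-1}+\alpha_{ij}y'_j\xi_{ij}.$$
The first recursion specifies $z_i(\pm1)$. Both sequences stay in $[-\frac12,\frac12]$.

The dose is
$$a_{ij}=\tfrac12\Big(-D_{ij}+\xi_{ij}\sqrt{1+D_{ij}^2}\Big),\qquad D_{ij}=\tfrac\theta2(Z_{i,j-1}-Z'_{i,j-1}).$$
It has sign $\xi_{ij}$, satisfies $0.3\le|a_{ij}|\le0.81$, and solves $a^2-\frac14=-D_{ij}a$. Therefore $q(a_{ij})+Z_{ij}p(a_{ij})=\bar\mu_{ij}(y_j)$, where
$$\bar\mu_{ij}(w)=\tfrac18(Z_{i,j-1}+Z'_{i,j-1})\,a_{ij}+\tfrac14\alpha_{ij}|a_{ij}|\,w .\tag{4}$$
Let $i_t$ be the cell of $S_t$, and put
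$$L_j(w)=\prod_{t\in\text{block }j}\frac{1+R_t\,\bar\mu_{i_tj}(w)}2 .$$
The algorithm draws $y_j'=w$ with probability $L_j(w)/(L_j(\gamma)+L_j(-\gamma))$.

**2. An exact symmetry.** By Lemma 3, on $\mathcal E$ the probability of the configuration $(\theta,y,y',\xi,(i_t),(R_t))$ is a constant times
$$\prod_j\frac{L_j(y_j)\,L_j(y'_j)}{L_j(\gamma)+L_j(-\gamma)} .$$
Consider the involution $\iota:(\theta,y,y')\mapsto(-\theta,y',y)$, with the other coordinates fixed. By induction on $j$, it swaps $Z$ with $Z'$ and fixes $\alpha$, $D$, every dose and every function $L_j$. Thus $\iota$ preserves both the log and the probability of each configuration in $\mathcal E$. It follows that
$$\mathbb E[(\hat V_\tau-W_j)^2;\mathcal E]\ge\tfrac14\,\mathbb E[(W_j-W_j\circ\iota)^2;\mathcal E].\tag{5}$$

**3. Separation.** Let $\bar\alpha_j=N^{-1}\sum_i\alpha_{ij}$. By (4),
$$|W_j-W_j\circ\iota|\ge0.075\,\bar\alpha_j\,|y_j-y_j'| .$$

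Each $Z_{ij}$ is a martingale in $j$ for the label-free history, so $\mathbb E Z_{ij}^2\le n\gamma^2\le1/400$. Hence $\mathbb P(|Z_{i,j-1}|>\frac14)\le0.04$. On $\mathcal E$, the symmetry gives the same bound for $Z'$. Markov's inequality then gives
$$\mathbb P(\bar\alpha_j<\tfrac12,\ \mathcal E)\le0.16 .$$

Now condition on distinct cells $i_1,\dots,i_T$ and on the label-free history through the marks of block $j$. The block's rewards are independent with means $\bar\mu_{i_tj}(y_j)$. Let $\Lambda=L_j(-y_j)/L_j(y_j)$. By (3), the conditional probability that $y'_j\ne y_j$ is
$$\mathbb E\frac{\Lambda}{1+\Lambda}\ge\frac12-\frac12\mathbb E|\Lambda-1|\ge0.45 .$$

So $\mathcal E$, $\bar\alpha_j\ge\frac12$ and $y_j'\ne y_j$ hold together with probability at least $0.45\cdot0.95-0.16>\frac14$. The right side of (5) is therefore at least a constant times $\gamma^2\asymp T^{-1/2}$.

#### Bound (c)

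Let $n=\lceil T^{1/3}\rceil+1$ and $\gamma=1/(4n)$. Use at most $n$ blocks, each of length at most $n^2$. Take $q=0$. Choose $p$ satisfying (REG2), equal to a small constant $c\in(0,\frac12]$ on $[\frac14,\frac34]$ and to zero on $[-\frac34,-\frac14]$. Draw $y_j\in\{\pm\gamma\}$ independently and uniformly, and put $y_0=0$.

Let $\pi(-1)=1/n$. A cell is *active* until it first draws the mark $-1$. Active cells receive dose $\frac12$ and the others receive $-\frac12$, so jitter does not change any reward mean.

For a cell that is active before block $j$, take
$$z_i(1)=y_j,\qquad z_i(-1)=ny_{j-1}-(n-1)y_j .$$
These numbers lie in $(-\frac12,\frac12)$ and have $\pi$-mean $y_{j-1}=Z_i$. For the other cells take $z_i\equiv Z_i$.

Let $\bar\alpha_j$ be the active fraction in block $j$. Then $W_j=cy_j\bar\alpha_j$, and $\mathbb E\bar\alpha_j=(1-1/n)^j\ge\frac14$.

By Lemma 3, given $\mathcal E$, the marks, the cells and $y$ are independent. Given all three, the rewards are independent. In block $j$ they have mean $cy_j$ in active cells and zero elsewhere. Flipping $y_j$ therefore negates $W_j$ and has a likelihood ratio $\Lambda$ that involves only block $j$. By (3), its conditional law satisfies $\mathbb E\min(1,\Lambda)\ge\frac12$. Pairing each $y$ with its flip gives
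$$\mathbb E[(\hat V_\tau-W_j)^2;\mathcal E]\ge\mathbb E[\min(1,\Lambda)\,W_j^2;\mathcal E]\gtrsim\gamma^2\asymp T^{-2/3}.\qquad∎$$
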